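# Surprise Search Trains Recursive Self-Models at Logarithmic Cost in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive planner has reach exponential in its depth if every level has a self-model that predicts the level below at every input. The existing guarantee obtains this accuracy from an executed label at every input. We show that ordinary supervised learning is enough. In *surprise search*, the planner uses its own short-horizon search to find inputs on which its past predictions can be refuted, and trains on those. Assume deterministic dynamics, a world model on $\ell$-bit latents, exact search over a few latents, and any learner with 10% error on the distribution it is given. We prove that $O(\ell\log r)$ fits make every level exact at every input. The resulting planner follows a shortest path to every goal within $r$ steps. For a class of capacity $d$, training needs $\tilde O(d\,\ell\log r)$ labels and no executed episode, with no dependence on eluder dimension or data coverage. We also prove black-box lower bounds. Every scheme of polylogarithmic cost needs $\Omega(\log r/\log\log r)$ fits, and a scheme that learns values and policies for one goal at a time has cost $r^{\Omega(1)}$. Recursion therefore gives an exponential saving in training.

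## 1. Introduction

Planning with a latent world model works over short distances [1], and hierarchies of subgoals are the standard way to go farther [2, 3]. He et al. [4] made this idea quantitative. Each level of their planner, RS-JEPA, searches over $M$ subgoals. It scores them with a *self-model*, a network that predicts where the level below will land. If the lowest level looks $H$ steps ahead and all self-models are calibrated, then $K$ upper levels reach every goal within $r=HM^K$ steps.

This result moves the difficulty into training. Its proof of calibration assumes an executed label for every pair of start and subgoal, which means $2^{2\ell}$ labels per level. The assumption is hard to drop. A network trained on samples is accurate only on average, while search seeks out its errors, and one false shortcut can corrupt the labels of the next level. The other guarantee in [4] bounds such errors by the eluder dimension [5], which is exponential even for a single ReLU unit [6]. This leaves open whether an average-case learner can deliver exponential reach at less than exponential cost.

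We show that it can. A network that predicts a landing *together with a plan that achieves it* can always be refuted when it is wrong. Either its plan does not produce its landing, or another plan does better. One short search can therefore find the inputs on which past networks have failed most often. Training on these inputs removes every error at a level before the next level can inherit it.

This paper contributes:

- **Surprise search**, a training loop that uses only supervised fits and searches over $M+2$ latents (Secs. 3.2 and 3.3).
- A **calibration theorem**. The loop is exact at every input after $O(K\ell)$ fits. If the world model must also be learned, the number of executed episodes does not depend on depth (Theorem 1 and Corollary 1).
- **Lower bounds**. The logarithmic number of fits is nearly optimal, the dependence on $\ell$ is necessary, and single-goal learning is exponentially more expensive (Theorem 2).

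## 2. Related Work

**Hierarchical Latent Planning.** HWM [2] and H-JEPA [3] stack world models at several time scales, and RS-JEPA [4] replaces the upper ones by self-models. Recursion on midpoints goes back to Savitch [7]. Sub-goal trees [8], Transitive RL [9] and recursive value learning [10] combine it with function approximation. To our knowledge, none of these works derives accuracy at every input from an average-case learner.

**Reinforcement Learning with Function Approximation.** Deterministic systems are learnable when the eluder dimension is small [11]. Realizability and a simulator are not enough in general [12], so our result needs its search primitive. Policy search by dynamic programming [13] uses one supervised fit per time step and requires covering distributions. Rohatgi and Foster [14] study which black-box learners suffice for reinforcement learning, and our lower bounds take the same viewpoint. Recent benefits of hierarchy have been proved for tabular problems [15] and for the reuse of subproofs [16].

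**Boosting and Exact Learning.** Our reweighting rule is the classical one of Clarkson [17] and of boosting [18]. Głuch and Urbanke [19] obtain exponential error reduction from random counterexamples. Our noisy search is priority sampling [20] with a sample of size one. Bshouty et al. [21] learn circuits exactly with equivalence queries and an NP oracle that ranges over circuits. Our searches range over a few latents, and the learner remains a black box.

**Bootstrapped Learning.** Impagliazzo and Wigderson [22] learn a function level by level and repair each level by random self-reducibility; see also [23]. Iterated amplification [24] proposes such a loop for machine learning, and Rajaraman et al. [25] use recursive curricula to save supervision in sequence tasks. General planning problems offer no random self-reduction. We replace it with refutable predictions. Our lower bounds use the translation of oracle computations into shallow circuits [26].

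## 3. Method

### 3.1. Setting and Primitives

We adopt the exact setting of [4] at finite precision. Latents and actions are strings of $\ell$ bits, and the world model $P_0(z,a)$ is deterministic. The control distance $D(z,g)$ is the least number of steps from $z$ to $g$. Fix $H\ge1$, $M\ge2$ and $K\ge1$, and let $r_k=HM^k$ and $r=r_K$.

The *outcome* of an action sequence is the pair $(y,t)$ of its landing and its length. For a goal $g$, we order outcomes first by $\|y-g\|_1$, then by the string $y$, and then by $t$. For an input $x=(z,g)$, let
$$O_k(x)=\text{the best outcome of at most } r_k \text{ actions from } z .$$
This is what the self-model of an optimal level-$k$ planner must predict.

Training uses two primitives.

- **Search** returns the lexicographically least minimizer of an energy computed from $P_0$ and previously learned networks.
- **Fit** takes a generator of correctly labeled examples. It returns a network whose error under that generator is at most $1/10$, and promises nothing else.

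### 3.2. Refutable Self-Model

A level-0 plan is a sequence of at most $H$ actions, and its rollout $R_0(z,u)$ is its outcome under $P_0$. For $k\ge1$, a plan is a list $u=(g_1,\dots,g_M)$ of subgoals. Its rollout is
$$R_k(z,u)=\Big(z_M,\ \sum_{i=1}^M t_i\Big),\qquad (z_i,t_i)=O_{k-1}(z_{i-1},g_i),\quad z_0=z. \tag{1}$$

A *head* is a network that maps $x$ to a pair $(o,u')$ of an outcome and a plan. It combines the roles of self-model and subgoal prior in [4]. It is *correct* at $x$ if $o=R_k(z,u')=O_k(x)$. A plan $u$ *refutes* the head at $x$ if
$$o\ne R_k(z,u')\qquad\text{or}\qquad R_k(z,u)\text{ is better than }o. \tag{2}$$
Checking (2) requires only the level below.

### 3.3. Surprise Search

Levels are trained in the order $k=0,\dots,K$, with $T=20\ell$ rounds each. Let $s(x,u)$ be the number of heads already trained at the current level that $u$ refutes at $x$.

**Examples.** One example is generated in three steps. *Perturb* draws a fresh pairwise independent hash function $U$ with values uniform on $\{1,\dots,2^{24\ell}\}$. *Probe* searches for
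$$\arg\min_{x,u}\ U(x)\,2^{-s(x,u)} . \tag{3}$$
*Label* runs the ordinary planning search at the selected $x$. It attaches $O_k(x)$ and the least plan that attains it. We call this pair the *target* at $x$.

**Rounds.** Each round fits one new head to this generator. After $T$ rounds, the self-model of the level is the majority of the predicted outcomes. It takes the place of $O_k$ in the rollouts of the next level.

### 3.4. Recursive Planning

Given $(z,g)$, level $k$ rolls out the $T$ plans proposed by its heads and keeps the best. It hands the subgoals down in order, skipping those with predicted duration zero. Level 0 executes its actions. Deployment needs no exact search.

### 3.5. Training Cost Analysis

Formal statements and proofs are in supplementary Sec. A.

**Errors That Search Exploits.** Consider a class consisting of the true self-model and its variants with one false shortcut. Its graph dimension, the multiclass form of VC dimension, is at most 2. Yet a consistent learner can offer a new false shortcut after each failed episode, exponentially many times. Surprise search avoids this because the mistakes of different heads are forced apart and then outvoted.

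**Theorem 1 (Calibration everywhere).** *In every deterministic environment, after $20\ell(K+1)$ fits, the self-model of each level $k\le K$ equals $O_k$ at every input. The planner reaches every goal with $D(z,g)\le HM^K$ by a shortest path, and scores $20\ell$ plans per level.*

*Suppose the targets lie in a class of graph dimension $d$. Then any consistent fit from that class gives these conclusions with probability $1-\delta$, using*
$$O\big(K\ell\,(d+\log(K\ell/\delta))\big)$$
*labels and searches in total.*

For a neural network, $d$ is at most the number of bits in its weights. One more search per level certifies the conclusion, even if the learner is not trusted.

**Grounding.** All labels in Theorem 1 are imagined. This is compatible with the optimistic fixed point in [4], where a self-model supplies its own labels. Here they come from the exact level below. When the dynamics are unknown, execution is needed only to correct $P_0$.

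**Corollary 1 (Grounding at the lowest level).** *Let the true dynamics lie in a class of eluder dimension $e$. Suppose that we can find a member consistent with the data, that we can evaluate where consistent members disagree, and that Fit works for each member. Then at most $e$ executed episodes and $e+1$ runs of the loop give shortest paths from a fixed start to all goals within $r$ steps.*

**Limits of Any Scheme.** We compare the loop with every algorithm built from evaluations, Search and Fit. A scheme has *cost* $w$ if it makes at most $w$ calls, each call has at most $w$ subcalls, and all strings have at most $w$ bits. Our loop has cost polynomial in $\ell$, $H$, $M$ and $K$.

A scheme is *single-goal* if each fit learns distances and optimal actions for one goal. It may choose a new goal for every fit, and its searches are unrestricted.

**Theorem 2 (Lower bounds).** *There is a constant $c>0$ such that the following holds for schemes that succeed with probability $2/3$ with every valid learner.*

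*(i) Choosing the correct first action toward a goal $r$ steps away with $F$ fits requires $w\ge r^{c/(F+1)}$, whatever the scheme learns.*

*(ii) For single-goal schemes, the same task requires $w\ge r^{c}$.*

*(iii) For large $\ell$, fitting heads to obtain a search-free planner that is optimal from every start requires $\Omega(\ell)$ fits, unless $w>2^{\ell/5}$.*

Parts (i) and (ii) use environments with $\ell=O(\log r)$, and learners with zero error on their training distributions. On these environments our loop has cost $(\log r)^{O(1)}$. The gap to single-goal learning is therefore exponential.

## 4. Conclusion

Long-horizon planning in deterministic environments reduces to short searches and supervised fits of constant accuracy. The number of fits is logarithmic in the horizon, and learning one goal at a time cannot match this. The reduction rests on making every wrong prediction refutable by a short search.

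**Limitations.** Training uses exact search, over start states as well as subgoals. Some such assumption is necessary, since evaluations alone cannot efficiently find one hidden action. The learner must handle every distribution that the loop generates. The lower bounds are black-box, and they establish the factors $\ell$ and $\log r$ separately, not their product. We leave open stochastic dynamics, and whether distances learned for all pairs can replace the predicted plans.

# Supplementary Material

## A. Formal Analysis

Theorem 1 follows from Theorem S1. Corollary 1 is proved in Sec. A.4. The three parts of Theorem 2 are Theorem S2, Theorem S3 and Proposition S4. Logarithms are in base 2.

### A.1. Setting

**Proposition S1 (Recursion).** *If $D(z,g)\le r_k$, then $O_k(z,g)=(g,D(z,g))$. For every input, $O_k(z,g)$ is the best of the rollouts $R_k(z,u)$.*

*Proof.* The first claim follows from the order on outcomes. The second holds by definition for $k=0$.

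Let $k\ge1$. Every rollout is the outcome of at most $Mr_{k-1}=r_k$ actions, so none is better than $O_k(z,g)$. Write $O_k(z,g)=(y,t)$, so that $t=D(z,y)\le r_k$. Cut a shortest path from $z$ to $y$ into $M$ consecutive, possibly empty, pieces of at most $r_{k-1}$ steps. Take their endpoints as subgoals. Each piece is a shortest path, so by the first claim this plan has rollout $(y,t)$. ∎

### A.2. Surprise Search

**Proposition S2 (Search as sampling).** *Let $\mu$ be a distribution on a finite set. Let the values $U(x)$ be pairwise independent and uniform on $\{1,\dots,N\}$. If $N\mu(x)\ge3$, then $x$ is the unique minimizer of $U/\mu$ with probability at least $\mu(x)/3$.*

*Proof.* Put $a=N\mu(x)$ and condition on $U(x)=j$. Another point $x'$ ties or beats $x$ only if $U(x')\le j\mu(x')/\mu(x)$. This has probability at most $j\mu(x')/a$. By a union bound, $x$ wins with conditional probability at least $1-j/a$.

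With $b=\lfloor a\rfloor\le N$, the total probability is at least
$$\frac1N\sum_{j=1}^{b}\Big(1-\frac ja\Big)=\frac1N\Big(\frac{a-1}{2}+\frac{(a-b)-(a-b)^2}{2a}\Big)\ge\frac{a-1}{2N}\ge\frac{\mu(x)}3 .\qquad∎$$

For $N=2^{24\ell}$, a random affine map over the field with $N$ elements provides such a $U$ from $48\ell$ random bits.

**Proposition S3 (One level).** *Suppose the rollouts $R_k$ are computed exactly. Let $m_j(x)$ be the number of the first $j$ heads of level $k$ that are incorrect at $x$.*

*(i) After $j$ rounds, $\max_u s(x,u)=m_j(x)$ for all $x$.*

*(ii) If each fit has error at most $1/10$, then $m_T(x)<T/2$ for all $x$.*

*Proof.* *(i)* By Proposition S1, no plan refutes a correct head. Let $u^\star$ be an optimal plan at $x$, and let an incorrect head output $(o,u')$. If $o\ne R_k(z,u')$, every plan refutes it. Otherwise $o$ is a rollout different from $O_k(x)$, so $R_k(z,u^\star)=O_k(x)$ is better. Hence $u^\star$ refutes all incorrect heads at once.

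*(ii)* Let $\Phi_j=\sum_x 2^{m_j(x)}$ and $\mu_j(x)=2^{m_j(x)}/\Phi_j$. There are $2^{2\ell}$ inputs and $m_j\le20\ell$. Thus $\mu_j(x)\ge2^{-22\ell}$ and $N\mu_j(x)\ge4$.

By (i), the search (3) returns an input that minimizes $U/\mu_j$. By Proposition S2, the generator's input distribution is at least $\mu_j/3$ at every point. Its labels are correct by Proposition S1. The next head is therefore incorrect on a set of $\mu_j$-measure at most $3/10$.

The weights double exactly on this set, so $\Phi_{j+1}\le1.3\,\Phi_j$. For every $x$,
$$m_T(x)\le\log\Phi_T\le 2\ell+20\ell\log1.3<9.6\,\ell<T/2 .\qquad∎$$

### A.3. Calibration and Reach

We use the standard bound for consistent learners [27]. If a class of graph dimension $d$ contains the target, then with probability $1-\delta'$, every member consistent with $O(d+\log(1/\delta'))$ independent examples has error at most $1/10$.

**Theorem S1 (Calibration everywhere).** *Suppose each of the $20\ell(K+1)$ fits has error at most $1/10$.*

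*(i) For every $k\le K$, the majority outcome of level $k$ equals $O_k$ at every input.*

*(ii) The level-$k$ planner has outcome $O_k(z,g)$. The hierarchy makes $O(KM\ell^2+H\ell)$ evaluations between consecutive actions.*

*Moreover, if the targets lie in a class of graph dimension $d$, consistent fits satisfy the hypothesis with probability $1-\delta$ using $O(K\ell(d+\log(K\ell/\delta)))$ labels and searches. For arbitrary heads, conclusions (i) and (ii) hold whenever $\max_{x,u}s(x,u)<T/2$ at every level.*

*Proof.* *(i)* We induct on $k$. The rollouts $R_0$ are exact because they use $P_0$. For $k\ge1$, the rollouts are exact by the induction hypothesis. By Proposition S3, more than half of the level-$k$ heads are correct at each input, and all of these predict $O_k$.

*(ii)* Some head proposes an optimal plan, and the planner scores all proposals exactly. It therefore selects an optimal plan. By induction, each call to the level below has the outcome used in (1), so execution reproduces the rollout. Proposition S1 then gives a shortest path to every goal within $r$ steps.

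Calls of duration zero are skipped, so each level plans at most once between consecutive actions. An upper level scores $T$ plans, each with $M$ majorities of $T$ heads. Level 0 scores $T$ plans of at most $H$ steps.

For the sample bound, condition on the earlier heads. The examples of a round use fresh hash functions, so they are independent and identically distributed. Their labels equal the target as long as all earlier fits have succeeded. Apply the bound of [27] with $\delta'=\delta/(20\ell(K+1))$, and take a union bound over the first fit that fails. Each example uses two searches.

For the last claim, induct over levels as in (i). By Proposition S3(i), the stated test is equivalent to $m_T(x)<T/2$ for all $x$. This is the only property of the heads used above. ∎

### A.4. Grounding

Call a pair $(z,a)$ *uncertain* if two members of the class agree with all recorded transitions but disagree at $(z,a)$. If we record only uncertain pairs, then by the definition of eluder dimension we record at most $e$ of them.

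*Proof of Corollary 1.* Let $z_0$ be the start. Choose a consistent member $P$ and run the loop with $P$ as world model. By Theorem S1, the top self-model gives the $P$-distance from $z_0$ whenever it is at most $r$. Search for an uncertain pair $(z,a)$ that minimizes this distance $t$, subject to $t<r$.

Suppose such a pair exists. Follow the planner to $z$. Each transition on the way leaves a state at $P$-distance less than $t$. It is therefore not uncertain, and the true dynamics agree with $P$ there. The agent arrives at $z$, executes $a$ and records the result. We then repeat with a new consistent member. This happens at most $e$ times.

Suppose no such pair exists. By induction on length, every sequence of at most $r$ actions from $z_0$ has the same outcome under $P$ and under the true dynamics. The planner's paths are therefore true shortest paths. ∎

### A.5. Schemes and Shallow Circuits

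A *scheme of cost $w$* is a randomized algorithm with unlimited computation. It accesses the environment through at most $w$ calls of three kinds.

- An *evaluation* queries $P_0$ or a network returned by an earlier fit.
- A *search* returns the least minimizer of an energy. An energy is a program that makes at most $w$ evaluations.
- A *fit* passes a generator to the learner. A generator reads a random seed, makes at most $w$ evaluations and searches, and outputs an input with a label.

Latents, search variables, energy values, seeds, inputs and labels have at most $w$ bits. Networks are accessible only through evaluations. We may assume $w\ge7$.

A learner is *valid* if its network has error at most $1/10$ whenever every label that the generator can output is correct. The *transcript* lists the answers to the scheme's own evaluations and searches. Once the scheme's coins and transcript are fixed, so are all its programs and its output.

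**The Ladder.** Let $n=r-1$ and $\sigma\in\{0,1\}^n$. The states are a start and the pairs $(t,b)$, with layer $0\le t\le n$ and $b\in\{0,1\}$. At the start, an action with first bit $b$ leads to $(0,b)$. For $t<n$, every action leads from $(t,b)$ to $(t+1,b\oplus\sigma_{t+1})$. All other latents are absorbing.

Put $p_t=\sigma_1\oplus\dots\oplus\sigma_t$, with $p_0=0$. The goal $(n,0)$ is $r$ steps from the start, and the correct first bit is $p_n$. We draw $\sigma$ uniformly. By averaging, we may fix the scheme's coins without lowering its success probability.

**Parity.** For $I\subseteq\{1,\dots,n\}$, write $\chi_I=(-1)^{\sum_{i\in I}\sigma_i}$. We use the following consequence of the bounds of Håstad [28] and Tal [29]. There is an absolute constant $c_0$ such that, for every $\{0,1\}$-valued circuit $C$ of unbounded fan-in AND and OR gates with negations, of depth $h$ and size $S\ge2$, and every nonempty $I$,
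$$\big|\mathbb E[C\,\chi_I]\big|\le 2^{-|I|/(c_0\log S)^{h}} . \tag{S1}$$

**Depth of Calls.** Say that a function of $\sigma$ has *depth* $h$ if, for each value, the event that it takes this value has a circuit of depth $h$ and fan-in $2^{O(w^2)}$. Negations are free. Evaluations of $P_0$ have depth 0. If all evaluations have depth $h$, then:

1. An energy at a fixed argument has depth $h+2$. Take an OR over sequences of answers of the AND that checks them.
2. A search has depth $h+4$. To check a proposed minimizer, take an OR over its possible energy values. For each value, one AND checks that value and excludes all smaller pairs of value and argument.
3. A generator at a fixed seed has depth $h+6$, by the argument of item 1.

### A.6. Number of Fits

**Theorem S2 (All schemes).** *Whatever the labels are meant to describe, there is a valid learner for which solving the ladder with probability $2/3$ and $F$ fits requires $r\le w^{O(F+1)}$.*

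*Proof.* On each input, the learner's network returns the least label that the generator can attach to it, or a blank if there is none. If all possible labels are correct, the network has zero error. The learner is therefore valid.

Fix a transcript. The event that a new network returns a given label says that some seed produces this labeled input and that no seed produces it with a smaller label. Each fit thus raises the depth of evaluations by at most 8.

The event that the fixed transcript is the true one has depth at most $8F+5$. An OR over the $2^{O(w^2)}$ transcripts computes the output bit $C$ in depth $h=8F+6$. Its size satisfies $\log S=O(hw^2)=O(w^3)$.

If $C=p_n$ with probability at least $2/3$, then $|\mathbb E[C\chi_{\{1,\dots,n\}}]|\ge1/6$. By (S1), $n\le3(c_0\log S)^h=w^{O(F+1)}$. ∎

### A.7. Single-Goal Learning

In a single-goal scheme, each fit names a goal $g$. A correct label for a state $z$ consists of $D(z,g)$ and an optimal first action.

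**Theorem S3 (Separation).** *There is a valid learner for which any single-goal scheme that solves the ladder with probability $2/3$ has $r\le w^{O(1)}$.*

*Proof.* *Claims.* Count the start as part of layer 0. For a goal $(t_g,b_g)$, a state $(t,b)$ with $t\le t_g$ reaches the goal exactly when $b\oplus b_g=p_t\oplus p_{t_g}$. An example in such a layer therefore *claims* a value for $p_t\oplus p_{t_g}$. It does so through the finiteness of its distance or, at the start, through its action.

A correct example makes a true claim. Conversely, a true claim determines correct labels for the whole layer. For all other states and goals, the labels do not depend on $\sigma$. The learner answers these correctly, and we ignore them below.

*The learner.* Split $\{1,\dots,n\}$ into $2w^2+1$ consecutive blocks, each of length at least $\Delta=\lfloor n/(2w^2+1)\rfloor$. Assign layer $t$ to the block containing $\max(t,1)$. All blocks are initially *closed*.

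A generator *meets* a block if some seed yields an example in it. The *representative* of the block is the example from the least such seed. There are two cases.

*Case 1: the generator meets at most $2w$ closed blocks.* The learner opens these blocks and records the representative of every block that is met. It extends each representative's claim to its whole block using the bits of $\sigma$ in that block, and returns the corresponding network. If all possible labels are correct, this network has zero error.

*Case 2: the generator meets more than $2w$ closed blocks.* The learner opens nothing. It records the representatives of the 1st, 3rd, …, $(2w+1)$th closed blocks met, in layers $t_0<\dots<t_w$. Their claims predict the $w$ parities $p_{t_i}\oplus p_{t_{i-1}}$. These parities involve disjoint intervals, and each interval contains a whole closed block. Call the fit *lucky* if all $w$ predictions are true. A lucky fit returns a network that is correct everywhere. Otherwise some label is wrong, and the learner returns a constant network.

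This learner is valid. At most $2w^2$ blocks are ever opened, so some block stays closed.

*Conditioning.* Consider the modified run in which lucky fits also return a constant network. It agrees with the true run until the first lucky fit. Add the learner's case and records to the transcript, which then has $O(w^4)$ bits.

Fix a transcript prefix $\tau$. It determines which blocks are open. Condition on the values $\xi$ of $\sigma$ in these blocks. The remaining bits are uniform, and every network returned so far is now a fixed table.

Let $E_\tau$ be the event that the modified run produces $\tau$. By Sec. A.5, searches have depth 4 and generators have depth 6. Checking a record adds a constant number of layers, which range over seeds, outputs and blocks. So $E_\tau$ has a circuit in the closed bits of constant depth and size $2^{O(w^2)}$.

By (S1), there is an absolute constant $c_1$ such that, whenever $I$ contains a closed block,
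$$\big|\mathbb E[\mathbf 1_{E_\tau}\chi_I\mid\xi]\big|\le\eta:=2^{-\Delta/w^{c_1}} . \tag{S2}$$

*Luck is rare.* Let $\tau$ end with a fit in Case 2. It fixes the $w$ intervals and their predicted parities. The indicator that all predictions hold is $2^{-w}$ times a signed sum of the characters $\chi_I$, where $I$ ranges over unions of the intervals. Every nonempty union contains a closed block. By (S2), after averaging over $\xi$,
$$\Pr[E_\tau\text{ and the fit is lucky}]\le2^{-w}\Pr[E_\tau]+\eta .$$
Similarly, a complete transcript fixes the output, and some block is still closed. Hence
$$\Pr[E_\tau\text{ and the output is }p_n]\le\tfrac12\Pr[E_\tau]+\eta .$$

Suppose $r\ge w^{c_2}$ for a sufficiently large constant $c_2$. Then $\eta$ times the number $2^{O(w^4)}$ of transcript prefixes is at most $2^{-w}$. For each call, the events $E_\tau$ with $\tau$ ending at that call are disjoint. Summing over $\tau$ and over the at most $w$ calls, the true run succeeds with probability at most
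$$\tfrac12+(2w+1)2^{-w}<\tfrac23 .\qquad∎$$

### A.8. Dependence on Latent Size

**Proposition S4 (The factor $\ell$).** *Let $\ell$ be large and $w\le2^{\ell/5}$. Suppose a scheme fits at most $(\ell-1)/8$ heads and outputs a deterministic planner that makes at most $w$ evaluations, and no search, before acting. For some environment and valid learner, this planner is optimal from every start with probability at most $1/4$.*

*Proof.* Take $2^{\ell-1}$ starts and one absorbing goal. Each start $z$ has an independent, uniformly random secret action $a_z\in\{0,1\}^\ell$ that leads to the goal. All other actions leave it in place. At every level, the target at an input with start $z$ depends only on $a_z$.

The learner maintains a set $B$, initially all starts. At each fit it splits $B$ into 16 equal parts by the next four bits of the start. It replaces $B$ by the part with the least probability under the generator. It returns a head that equals the target for starts outside $B$ and is constant for starts in $B$. The error is at most $1/16$, so the learner is valid. At the end, $|B|\ge2^{(\ell-1)/2}$.

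Add the chosen parts to the transcript. There are at most $2^q$ transcripts, with $q=O(w^2)$. Fix the coins and one transcript. Then $B$ and the planner are fixed, and no head depends on the secrets in $B$.

For large $\ell$, the set $B$ contains $q+2$ starts. Run the planner on each of them. Its evaluations and first actions amount to at most $G=(q+2)(w+1)\le2^{\ell-2}$ guesses. Each guess finds a new secret in $B$ with conditional probability at most $2^{1-\ell}$. Optimality requires $q+2$ such finds, which has probability at most
$$(G\,2^{1-\ell})^{q+2}\le2^{-q-2}.$$

A union bound over transcripts gives probability at most $1/4$ over the coins and secrets. Some choice of secrets therefore gives probability at most $1/4$ over the coins. ∎
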